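# Local Minimizers of the Inverse Mean-Ratio Objective: Convex Patches with Two Free Vertices

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This report takes up a question suggested by Munson [12, 13], who proves that the inverse mean ratio of a tetrahedron has a positive definite Hessian in each vertex, on a convex set of feasible positions. A mesh with one free vertex therefore has at most one local minimizer. What happens when both endpoints of an edge are free?

We study this question for *convex patches*, in which the elements around two adjacent free vertices fill a convex polytope (Definition 2.1). Let $k$ be the number of elements that share the free edge. Every connected component of the feasible set contains a local minimizer, and we prove the following.

1. The feasible set is connected if $k\le5$.
2. It can be disconnected if $k=6$. An octahedron with 14 elements can have a local minimum that is arbitrarily large while the global minimum stays bounded.
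3. The largest possible number of components grows exactly like $k^2$. Quadratically many local minima can be made arbitrarily large at once, again with a bounded global minimum.

The first statement and the upper bound in the third concern components. We do not bound the number of local minimizers inside one component.

One-vertex problems for other metrics are treated in [1]. For triangulations of a convex polygon the feasible set is contractible, whatever the number of free vertices [5], although this fails for nonconvex polygons [4, 10]. Starbird [14] and Knoblauch [8] give obstructions to moving complexes and spanning arcs linearly in three dimensions. Our examples need only two free vertices, the smallest number possible.

The closest work in method is that of Chazelle, Edelsbrunner, Guibas, Sharir, and Stolfi [7]. They show that the set of lines passing on prescribed sides of $k$ given lines has worst-case combinatorial complexity $\Theta(k^2)$, and our upper bound uses their argument. Isolated lines in such sets are studied in [2], and the use of the rulings of a saddle for a quadratic lower bound goes back to [6]. We claim no priority for statements about arbitrary families of lines. Here the lines must carry the edges of a closed polygon on a convex surface.

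We recall the known results needed in the proofs.

**Proposition 1.1 ([9])** *Let a triangulated three-dimensional ball be mapped into $\Re^3$ by a continuous map that is affine, with positive determinant, on each consistently oriented element. If the boundary is mapped bijectively onto the boundary of a convex polytope, then the ball is mapped bijectively onto the polytope.*

**Proposition 1.2 ([3, 11])** *Fix a dimension $r$.*

1. *A convex polytope in $\Re^r$ with at most $N$ facets has a triangulation with $O(N^{\lfloor r/2\rfloor})$ simplices.*
2. *The zero set of a quadratic polynomial meets a relatively open simplex in $\Re^r$ in $O(1)$ components.*

Section 2 describes the patches and the objective function, and Section 3 reduces feasibility to a condition on the line through the free vertices. Section 4 locates the threshold $k=6$. Section 5 proves the quadratic bounds.

## 2 Patch Description

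We use the metric as it is defined in [13]. For an element $e=(a,b,c,d)$, put

$$A_e=\begin{bmatrix}b-a&c-a&d-a\end{bmatrix},\qquad [a,b,c,d]=\det(A_e).$$

Throughout, $W$ is the corresponding matrix of an ideal element, with $\det(W)>0$, and $0<\alpha\le1$. The objective function is

$$F=\sum_e\frac{\|A_eW^{-1}\|_F^2}{3\det(A_eW^{-1})^\alpha}.$$

The usual inverse mean ratio has $\alpha=2/3$.

**Definition 2.1 (Convex Patch)** *Let $\Pi\subset\Re^3$ be a three-dimensional convex polytope whose boundary is triangulated and oriented outward. A simple edge cycle $a_1,\dots,a_k,a_{k+1}=a_1$, called the link, divides the boundary into two discs. Let $S^+$ be the disc whose oriented boundary is the link, and let $S^-$ be the other. The convex patch of valence $k$ has two free vertices $x$ and $y$ and the elements*

1. *$(x,a,b,c)$ for each oriented triangle $abc$ of $S^-$,*
2. *$(y,a,b,c)$ for each oriented triangle $abc$ of $S^+$,*
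3. *$(x,y,a_l,a_{l+1})$ for $l=1,\dots,k$.*

*Its feasible set $\Omega\subset\Re^6$ consists of the pairs $(x,y)$ for which every $\det(A_e)$ is positive.*

The three groups of elements are abstract balls, glued along two discs. They form a consistently oriented ball with boundary $S^+\cup S^-$. By Proposition 1.1, every feasible pair gives a conforming mesh of $\Pi$ with $x$ and $y$ in the interior.

**Lemma 2.2** *The function $F$ attains a minimum on each component of $\Omega$, and each point where it does so is a local minimizer on $\Omega$.*

**Proof:** Let $s$ be the length of the shortest edge of the boundary triangulation. Every element contains a boundary edge, which is a difference of two columns of $A_e$. Hence $\|A_e\|_F^2\ge s^2/2$, and

$$F\ge\frac{s^2\det(W)^\alpha}{6\|W\|_2^2}\,\det(A_e)^{-\alpha}\quad\text{for every }e.\tag{1}$$

Since $\Omega$ is bounded, (1) shows that the sublevel sets of $F$ are compact. The components of the open set $\Omega$ are both open and closed in $\Omega$, and the claim follows. $\Box$

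A method that moves along feasible segments never leaves the component in which it starts. This includes every method that moves one vertex at a time between feasible positions, because each determinant is affine in each vertex.

## 3 Line Properties

For $x\ne y$, let $\ell(x,y)$ be the line oriented from $x$ to $y$. Its Plücker coordinates are

$$\xi=y-x,\qquad\omega=x\times y.$$

Oriented lines correspond to the pairs $(\xi,\omega)$ with $\xi\ne0$ and $\xi\cdot\omega=0$, up to a positive factor. Expanding the determinant gives, for any point $o$ of the line,

$$[x,y,a,b]=\xi\cdot\big((a-o)\times(b-o)\big)=\xi\cdot(a\times b)+\omega\cdot(b-a).\tag{2}$$

We call the segment $ab$ *positive* for the line if this quantity is positive. Let $\Lambda$ be the set of oriented lines for which every edge of the link is positive. Summing (2) over the link shows that on $\Lambda$

$$\xi\cdot\nu>0,\qquad\text{where }\nu=\sum_l a_l\times a_{l+1}.\tag{3}$$

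We will twice use the elementary fact that a continuous open surjection with connected fibers induces a bijection of connected components.

**Lemma 3.1** *A pair $(x,y)$ is feasible if and only if $x$ and $y$ are distinct interior points of $\Pi$ and $\ell(x,y)\in\Lambda$. The map $\ell:\Omega\to\Lambda$ is surjective and induces a bijection of components.*

**Proof:** Necessity follows from Proposition 1.1 and (2). Conversely, an interior point of a convex polytope forms a positive element with every outward boundary triangle. Thus only the elements of the third group impose further conditions.

Given a line in $\Lambda$, let $P:\Re^3\to\Re^2$ be the orthogonal projection along it, with the line sent to the origin. For a suitable orientation of the plane, the points $v_l=P(a_l)$ satisfy $\det[v_l\ v_{l+1}]>0$. They cannot all lie in a closed half-plane bounded by a line through the origin, since their polar angles in that half-plane would increase strictly around a closed cycle. The origin is therefore interior to $P(\Pi)$, so the line meets the interior of $\Pi$.

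The fiber of $\ell$ over this line consists of the pairs on an open chord with $x$ before $y$. It is nonempty and convex. The map $\ell$ is continuous and open, because a pair is described by its line and two positions along that line. $\Box$

## 4 Connectivity Properties

This section shows that six is the smallest valence at which the feasible set of a convex patch can be disconnected.

**Lemma 4.1** *If the link lies in a plane, then $\Lambda$ is connected or empty.*

**Proof:** Suppose that $\Lambda$ is nonempty. The vector $\nu$ is then nonzero and normal to the plane. By (3), each line of $\Lambda$ crosses the plane at one point $o$. By (2), the conditions defining $\Lambda$ become

$$\xi\cdot\nu>0,\qquad\nu\cdot\big((a_l-o)\times(a_{l+1}-o)\big)>0\quad(l=1,\dots,k).$$

The last $k$ conditions are affine in $o$. Hence $\Lambda$ is the product of an open hemisphere and a convex set. $\Box$

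**Lemma 4.2** *If $k\le5$ and the link does not lie in a plane, then $\Lambda$ is connected or empty.*

**Proof:** Let $\Phi$ be the convex set of $\phi\in\Re^k$ with

$$0<\phi_{l+1}-\phi_l<\pi\quad(l=1,\dots,k),\qquad\phi_{k+1}=\phi_1+2\pi,$$

and write $n_l=(\cos\phi_l,\sin\phi_l)$. Let $E$ be the set of $(\phi,r)$ with $\phi\in\Phi$ and all $r_l>0$ for which some affine map $P:\Re^3\to\Re^2$ satisfies $P(a_l)=r_ln_l$ for every $l$.

The map $P$ is unique and surjective, and it depends continuously on $(\phi,r)$. Orient its zero set by the cross product of the two rows of its linear part. By (2), this line belongs to $\Lambda$.

Every line of $\Lambda$ arises in this way. Indeed, it contains a feasible pair by Lemma 3.1. The elements around the edge $xy$ do not overlap, so their dihedral angles at that edge sum to $2\pi$, and orthogonal projection along the line gives a point of $E$. It therefore suffices to prove that $E$ is connected.

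If $k=4$, the link vertices are affinely independent, and $E=\Phi\times(0,\infty)^4$.

If $k=5$, there is one affine dependence up to scale: $\sum\mu_la_l=0$ with $\sum\mu_l=0$. It has at least three nonzero coefficients, and both signs occur. The set $E$ is defined by

$$\sum_l r_l\mu_ln_l=0.$$

Its fibers over $\Phi$ are convex. Three distinct unit vectors span the plane, so the matrix with columns $\mu_ln_l$ has rank two. A positive null vector therefore persists under small changes of $\phi$, and the projection $E\to\Phi$ is open. We finish by showing that its image is convex.

By Stiemke's theorem of the alternative, the fiber over $\phi$ is empty if and only if a nonzero linear functional $f$ satisfies $\mu_lf(n_l)\ge0$ for all $l$. This says that a line through the origin weakly separates the *positive directions*, those $n_l$ with $\mu_l>0$, from the *negative directions*.

Suppose that the nonzero coefficients change sign at least four times around the cycle. There are then four distinct directions with signs $+,-,+,-$ in cyclic order. A closed semicircle containing the two positive ones has a negative one in its interior. No separation is possible, and the image is all of $\Phi$.

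Otherwise, number the link so that the first and last positive coefficients have indices $1$ and $s$, and the first and last negative coefficients have indices $t$ and $t'$, where $1\le s<t\le t'\le5$. We claim that separation is possible exactly when

$$\phi_s-\phi_1\le\pi\quad\text{and}\quad\phi_{t'}-\phi_t\le\pi.\tag{4}$$

If $s>1$, a closed semicircle containing $n_1$ and $n_s$ contains one of the two arcs between them. For a separating semicircle this cannot be the arc through the negative directions. This gives the first inequality, and the second follows in the same way. Conversely, under (4) the intervals $[\phi_s,\phi_t]$ and $[\phi_{t'}-\pi,\phi_1+\pi]$ share a point $\psi$. The line at angle $\psi$ then separates.

One of the disjoint index ranges $1,\dots,s$ and $t,\dots,t'$ has at most two members. Its inequality in (4) holds throughout $\Phi$. The image of $E$ is therefore the part of $\Phi$ where the other inequality fails, which is convex. $\Box$

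**Theorem 4.3** *The feasible set of a convex patch of valence at most five is connected or empty.*

**Proof:** Combine Lemmas 3.1, 4.1, and 4.2. $\Box$

With six link vertices, there is room for either inequality in (4) to fail. This suggests the following example. Let $e_1,e_2,e_3$ be the coordinate vectors. For $0<h\le1$, let $\Pi_h$ be the octahedron with vertices

$$e_1,\quad e_2,\quad he_3,\quad-e_2,\quad-e_1,\quad-e_3,$$

and take the link to visit them in this order. The patch has eight vertices and $8+6=14$ elements.

**Theorem 4.4** *For every $0<h\le1$, the feasible set of this patch is a disjoint union of two nonempty open sets $\Omega^+$ and $\Omega^-$. There are constants $c,C>0$, depending only on $W$ and $\alpha$, such that*

$$\min_{\Omega^-}F\le C,\qquad\min_{\Omega^+}F\ge c\,h^{-\alpha}.$$

**Proof:** By (2), the six link determinants are

$$\omega_2-\omega_1\pm\xi_3,\qquad h\xi_1-\omega_2\pm h\omega_3,\qquad\omega_1-\xi_2\pm\omega_3.\tag{5}$$

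Suppose that they are all positive and that $\omega_2=0$. Then $-\omega_1>|\xi_3|$ and $\xi_1>|\omega_3|$, so

$$\xi\cdot\omega=\xi_1\omega_1+\xi_3\omega_3<0,$$

which is impossible. Thus $\Omega$ splits into the open sets $\Omega^+$ and $\Omega^-$ on which $\omega_2$ is positive and negative, respectively.

Consider the following two pairs of interior points.

| $8x$ | $8y$ | $64\xi$ | $64\omega$ | $64\times$ the values in (5) |
|---|---|---|---|---|
| $(-3,1,3h)$ | $(3,-1,3h)$ | $(48,-16,0)$ | $(6h,18h,0)$ | $12h,\ 30h,\ 16+6h$ |
| $(-1,3,-3)$ | $(1,-3,-3)$ | $(16,-48,0)$ | $(-18,-6,0)$ | $12,\ 6+16h,\ 30$ |

By Lemma 3.1, the first pair belongs to $\Omega^+$ and the second to $\Omega^-$. Both minima exist by Lemma 2.2.

The points of the second pair are interior to the lower pyramid of $\Pi_h$, and all 14 determinants remain positive at $h=0$. The value of $F$ at this pair is therefore bounded on $0\le h\le1$.

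On $\Omega^+$, the two middle determinants in (5) have sum $2(h\xi_1-\omega_2)<4h$. One of them is less than $2h$. Every boundary edge has length at least one, so (1) gives the lower bound. $\Box$

**Corollary 4.5** *If the ideal element is a regular tetrahedron, then $F$ has at least two global minimizers for the patch on the regular octahedron $\Pi_1$.*

**Proof:** The rotation $\rho(z)=(-z_2,-z_1,-z_3)$ shifts the link by three places and preserves both discs. The inverse mean ratio is invariant under rotations. For a regular ideal element it is also invariant under even reorderings of the vertices, by [13, Lemma 3.1]. Hence $(x,y)\mapsto(\rho x,\rho y)$ preserves $\Omega$ and $F$. A fixed pair would lie on the axis of $\rho$ and have $\omega=0$, which is infeasible. $\Box$

## 5 Counting Properties

We first bound the number of components from above and then construct patches that attain the order of the bound.

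**Lemma 5.1** *The feasible set of a convex patch of valence $k$ has $O(k^2)$ components.*

**Proof:** By Lemma 3.1 we may count the components of $\Lambda$, which we do as in [7]. Normalize so that $(\xi,\omega)$ lies on the boundary of the cube $[-1,1]^6$. The $k$ link inequalities are linear, and they force $\xi\ne0$ by (3).

On each of the twelve facets of the cube, these inequalities define a convex set $K$. If $K$ is nonempty, it is a union of relatively open faces of a five-dimensional polytope with at most $k+10$ facets. By Proposition 1.2, $K$ is a union of $O(k^2)$ relatively open simplices, each of which meets the quadric $\xi\cdot\omega=0$ in $O(1)$ components. The union of all these intersections is $\Lambda$. $\Box$

For the lower bound, let $(p,q,u,v)$ denote the line through $(p,q,0)$ with direction $(-v,u,1)$. These are coordinates on the open set of lines with $\xi_3>0$. For $\lambda>0$, define two oriented lines:

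- $G_\lambda$ passes through $(\lambda,0,0)$ with direction $(0,-1/\lambda,-1)$;
- $H_\lambda$ passes through $(0,\lambda,0)$ with direction $(1/\lambda,0,-1)$.

They are rulings of the saddles $z_3=z_1z_2$ and $z_3=-z_1z_2$. Let $ab$ be a segment of one of these lines, with $b-a$ equal to $t$ times its direction. Then $[x,y,a,b]$ equals $t\xi_3g_\lambda$ or $t\xi_3h_\lambda$, respectively, where

$$\begin{aligned}
g_\lambda&=\det\begin{bmatrix}-v&\lambda-p&0\\u&-q&-1/\lambda\\1&0&-1\end{bmatrix}=(p-\lambda)\Big(\frac1\lambda-u\Big)-qv,\\[4pt]
h_\lambda&=\det\begin{bmatrix}-v&-p&1/\lambda\\u&\lambda-q&0\\1&0&-1\end{bmatrix}=(q-\lambda)\Big(\frac1\lambda-v\Big)-pu.
\end{aligned}\tag{6}$$

Fix an integer $n\ge1$. Let $\tau_0=1+\sqrt2$, so that $\tau_0+\tau_0^{-1}=2\sqrt2$. For $\tau\ge\tau_0$, put $\lambda_l=\tau^{2l}$, $l=1,\dots,n+1$. We call the $2n+2$ lines $G_{\lambda_l}$ and $H_{\lambda_l}$ the *guides*. For $1\le i,j\le n$, define the pairwise disjoint open boxes

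$$U_{ij}=\{(p,q,u,v):\ p,\,1/u\in(\lambda_i,\lambda_{i+1}),\ \ q,\,1/v\in(\lambda_j,\lambda_{j+1})\}.$$

For $1\le i,j\le n+2$, define the *test line* $\ell_{ij}$ by

$$(p,q,u,v)=\tfrac1{\sqrt2}\big(\tau^{2i+1},\ \tau^{2j+1},\ \tau^{-2i-1},\ \tau^{-2j-1}\big).$$

Since $\tau>\sqrt2$, we have $\ell_{ij}\in U_{ij}$ for $i,j\le n$.

**Lemma 5.2** *Let $\gamma$ be the minimum of the $2n+2$ functions $g_{\lambda_l}$ and $h_{\lambda_l}$.*

1. *On the boundary of each $U_{ij}$, $\gamma<0$.*
2. *If $\tau>\tau_0$, then $\gamma>0$ at every test line. At $\ell_{n+2,n+2}$ this also holds for $\tau=\tau_0$.*
3. *On each $U_{ij}$, $\gamma\le\delta(\tau):=(\tau+\tau^{-1})^2/8-1$.*

**Proof:** On the closure of $U_{ij}$, both $pu$ and $qv$ are positive. At a boundary point, one of the factors in parentheses in (6) vanishes for some guide. This proves the first claim.

For the other claims, write

$$g_\lambda=p/\lambda+\lambda u-1-pu-qv.$$

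At $\ell_{ij}$ we have $pu=qv=1/2$, so

$$g_{\lambda_l}=\frac{\tau^b+\tau^{-b}}{\sqrt2}-2,\qquad b=2i+1-2l.$$

The same formula with $j$ in place of $i$ gives $h_{\lambda_l}$. The exponent $b$ is odd, and it is at least three at $\ell_{n+2,n+2}$. The second claim follows.

For the third, assume by symmetry that $s^2:=pu\le qv$, with $s>0$. The number $\sqrt{p/u}$ lies between $\lambda_i$ and $\lambda_{i+1}=\tau^2\lambda_i$. It is thus within a factor $\tau$ of one of them, say $\lambda$. Then

$$g_\lambda\le s(\tau+\tau^{-1})-1-2s^2\le\delta(\tau).\qquad\Box$$

To place segments of the guides on a convex surface, we cut them with the plane $\Sigma$ on which $\sigma(z):=z_3-z_1-z_2$ vanishes.

**Lemma 5.3** *There is a convex polygon $Q\subset\Sigma$ with $2n+3$ sides such that*

1. *the guides cross $\Sigma$ transversally, in the relative interiors of distinct sides of $Q$;*
2. *every test line crosses the interior of $Q$ in the direction of increasing $\sigma$.*

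*For $\tau$ near $\tau_0$, its vertices can be chosen to depend continuously on $\tau$.*

**Proof:** Use $(z_1,z_2)$ as coordinates on $\Sigma$. For $\lambda=\lambda_l>5$, the guides $G_\lambda$ and $H_\lambda$ cross $\Sigma$ transversally at

$$\Big(\lambda,\ 1+\frac1{\lambda-1}\Big)\quad\text{and}\quad\Big(-1+\frac1{\lambda+1},\ \lambda\Big).$$

A test line crosses at $(p-1,\,q+1)/(1-u+v)$, and $\sigma$ increases along it at the rate $1-u+v$. Since $p,q>9$ and $0<u,v<1$, this rate lies in $(0,2)$, and both coordinates of the crossing exceed four.

Choose $R$ larger than $z_1+z_2$ at all these crossings. Define $Q$ by $z_1+z_2\le R$ together with

$$\frac{z_1-1}{\lambda-1}+(\lambda-1)(z_2-1)\ge2,\qquad(\lambda+1)(z_1+1)+\frac{z_2+1}{\lambda+1}\ge2\tag{7}$$

for $\lambda=\lambda_1,\dots,\lambda_{n+1}$.

The crossing of $G_\lambda$ satisfies the first inequality with equality for its own $\lambda$. It satisfies it strictly for the other values, by the arithmetic-geometric mean inequality. The same holds for $H_\lambda$ and the second inequality. At the crossing of any $H$ guide, the left side of each inequality of the first kind exceeds $-1/2+16$. At the crossing of any $G$ guide, the left side of each inequality of the second kind exceeds $36$. Each inequality in (7) therefore defines a side of $Q$ with the required crossing in its relative interior. The crossings of the test lines satisfy all the inequalities strictly.

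The vector $(1,1)$ is a positive combination of the two independent normals in (7). Hence $Q$ is bounded. The region defined by (7) alone is unbounded, so $z_1+z_2=R$ supplies one more side. All sides have positive length, and their equations are continuous in $\tau$. This gives the last claim, with $R$ fixed. $\Box$

**Lemma 5.4** *There are $\epsilon>0$, $\tau_1>\tau_0$, and convex patches for $\tau\in[\tau_0,\tau_1]$ with the following properties.*

1. *The patches have the same connectivity, with valence $6n+7$ and $26n+29$ elements. Their boundary vertices depend continuously on $\tau$.*
2. *Each guide contains a link edge equal to $2\epsilon$ times its direction.*
3. *Every other link edge is positive for every test line.*

**Proof:** First take $\tau=\tau_0$. Each guide and the side of $Q$ that it meets span a plane different from $\Sigma$. For the remaining side, use the plane $z_1+z_2=R$. Let $\Pi$ be the intersection of the slab $|\sigma|\le\eta$ with the half-spaces that are bounded by these planes and contain $Q$.

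For small $\eta>0$, every section of $\Pi$ parallel to $\Sigma$ has the same side structure as $Q$. Thus $\Pi$ is a convex polytope with the combinatorial type of a prism. Each of its lateral facets is cut across by one side of $Q$.

Traverse the boundary of $Q$ counterclockwise as seen from $\sigma>0$. When a side $cc'$ meets a guide at $o$, and the guide has direction $d$, replace the side by the path

$$c,\quad o-\epsilon d,\quad o+\epsilon d,\quad c'.$$

For small $\epsilon>0$, the two new vertices are interior to the lateral facet and lie on opposite sides of $\Sigma$. The path is simple. The resulting cycle is the link, and it has $(2n+3)+2(2n+2)=6n+7$ edges.

At $\epsilon=0$, each link edge that is not on a guide becomes a nondegenerate counterclockwise piece of the boundary of $Q$. Such a piece is positive for every test line, by (2) and Lemma 5.3. Fix $\epsilon$ small enough to preserve these finitely many strict inequalities.

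The link divides each lateral facet into two simple polygons. Triangulate these polygons and the two ends of the prism without adding vertices. The boundary has $10n+13$ vertices and hence $20n+22$ triangles. The patch therefore has $26n+29$ elements.

Now keep $R$, $\eta$, and $\epsilon$ fixed and vary $\tau$. All the points constructed move continuously and stay on their respective edges or facets of $\Pi$. The remaining requirements, including the orientations of the boundary triangles, are strict inequalities. They persist on some interval $[\tau_0,\tau_1]$. $\Box$

**Theorem 5.5** *For every $n\ge1$ there is a constant $C$, depending only on $n$, $W$, and $\alpha$, with the following property. For every $M$, some convex patch of valence $6n+7$ with $26n+29$ elements has $\min_\Omega F\le C$ and has at least $n^2$ components on which $F\ge M$. Each of these components contains a local minimizer.*

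**Proof:** Use the patches of Lemma 5.4. At $\tau=\tau_0$, the line $\ell_{n+2,n+2}$ belongs to $\Lambda$ by Lemmas 5.2 and 5.4. By Lemma 3.1 it contains a feasible pair. After decreasing $\tau_1$, this same pair is feasible for all $\tau\in[\tau_0,\tau_1]$. By continuity, its objective value is at most some constant $C$.

Let $\tau_0<\tau\le\tau_1$. The closure of $U_{ij}$ is compact in the coordinate chart, so its boundary there is also its boundary in the space of all oriented lines. By Lemma 5.2, that boundary misses $\Lambda$. Hence $\Lambda\cap U_{ij}$ is open and closed in $\Lambda$, and it contains $\ell_{ij}$. By Lemma 3.1, the sets

$$\Omega_{ij}=\{(x,y)\in\Omega:\ \ell(x,y)\in U_{ij}\},\qquad1\le i,j\le n,$$

are nonempty, pairwise disjoint unions of components of $\Omega$.

At any point of $\Omega_{ij}$, (6) and the third part of Lemma 5.2 give an element with

$$\det(A_e)\le2\epsilon\,\operatorname{diam}(\Pi)\,\delta(\tau).$$

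On $[\tau_0,\tau_1]$, the diameter of $\Pi$ is bounded above and the boundary edge lengths are bounded away from zero. By (1), $F\ge c\,\delta(\tau)^{-\alpha}$ on every $\Omega_{ij}$, with $c>0$ independent of $\tau$. Since $\delta(\tau_0)=0$, this bound exceeds $M$ when $\tau$ is close enough to $\tau_0$. Lemma 2.2 supplies the local minimizers. $\Box$

**Corollary 5.6** *The largest number of components of the feasible set of a convex patch of valence at most $k$ is $\Theta(k^2)$.*

**Proof:** Lemma 5.1 gives the upper bound. For $k\ge13$, Theorem 5.5 with $n=\lfloor(k-7)/6\rfloor$ gives the lower bound. $\Box$
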